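# GENERALIZED GRADIENTS OF SMOOTH ORDER LIPSCHITZ MAPPINGS: SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

We ask how smooth a locally $o$-Lipschitz mapping into an order complete Banach lattice $Y$ must be for its generalized gradient to consist of its derivative alone. On $R^n$ the class $C^{n,1}$ suffices for every $Y$, and for $Y=L_1$ no weaker modulus of continuity of the $n$th derivatives does. We find the critical Hölder exponent of every $Y$ and, for each nonintegral exponent, a necessary and sufficient condition on $Y$. On an infinite dimensional Banach space, depending only on $Y$, either continuous Gateaux differentiability suffices or even being entire does not. On separable domains our counterexamples have the largest possible generalized gradient at every point.

**1. Introduction.** Clarke's generalized gradient [6] of a continuously differentiable real function is its derivative. Papageorgiou [14] extended Clarke's construction to locally $o$-Lipschitz mappings $f\colon X\to Y$. In his Theorem 3.3 he obtained
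$$\partial f(x)=\{f'(x)\}\quad\text{for all }x\in X \tag{$*$}$$
when $Y$ has a strong unit and $f$ is continuously Gateaux differentiable for the order unit norm. This leaves out the spaces $L_q[0,1]$, $q<\infty$. One may hope to drop the strong unit, or at least to trade it for more derivatives.

In this paper we show how far that is possible. Call $f$ *saturated* if, for some $e>0$ in $Y$, we have $|f(x)-f(z)|\le\|x-z\|e$ on $X$ and
$$\partial f(x)=\{A\in\mathfrak L(X,Y): |Ad|\le\|d\|e\ \ \forall d\in X\}\quad\text{for all }x\in X.$$
The generalized gradient of such a mapping records only its Lipschitz constant. With smoothness measured in the norm of $Y$, we prove the following for locally $o$-Lipschitz mappings.

(a) On $R^n$, every $C^{n,1}$ mapping satisfies $(*)$. For every modulus $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$, there is a saturated $C^{n,\omega}$ mapping from $R^n$ to $L_1[0,1]$.

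(b) Every $Y$ has an index $p(Y)\in[1,\infty]$, defined by order convergence of sequences. On $R^n$, all $C^{m,\alpha}$ mappings satisfy $(*)$ if $m+\alpha>1+n/p(Y)$, and some are saturated if $m+\alpha<1+n/p(Y)$. We also decide the case of equality when $\alpha<1$, or when $Y$ is a rearrangement invariant space on $[0,1]$.

(c) Let $X$ be infinite dimensional. If order bounded, norm null sequences in $Y$ are order null, all continuously Gateaux differentiable mappings satisfy $(*)$. Otherwise some globally $o$-Lipschitz *entire* mapping violates $(*)$ at every point, and it can be taken saturated if $X$ is separable. It can obey any prescribed growth bound beyond exponential type, but it cannot be of exponential type.

For example, there is a saturated entire mapping from $\ell_2$ to $L_2[0,1]$, although by (a) its restriction to every finite dimensional affine subspace satisfies $(*)$.

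Throughout, $X$ is a nonzero real Banach space and $Y$ is an order complete Banach lattice with positive cone $K_Y^+$. The space $R^n$ may carry any norm. We write $P_u$ for the projection onto the band generated by $u$. Vector integrals are Bochner integrals. For Banach lattices we refer to [16], and for rearrangement invariant (r.i.) spaces, always on $[0,1]$, to [2].

In §2 we introduce the conditions on $Y$. In §3 we give a general method for building saturated mappings. Finite dimensional domains are treated in §4 and infinite dimensional ones in §5. Earlier work is discussed in §6.

**2. Conditions on the range space.** We first recall Definitions 2.1, 3.1 and 3.2 of [14].

DEFINITION 2.1. We write $f\in L^{\rm oc}_{\rm ip}(X,Y)$ if on each bounded set $|f(x)-f(z)|\le\|x-z\|y$ for some $y\in K_Y^+$. For such $f$,
$$f^0(x;d)=\sup\Big\{\varlimsup_{k\to\infty}\frac{f(z_k+\lambda_kd)-f(z_k)}{\lambda_k}:\ z_k\to x,\ 0<\lambda_k\to0\Big\},$$
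and $\partial f(x)=\{A\in\mathfrak L(X,Y):Ad\le f^0(x;d)\ \forall d\in X\}$.

Thus $(*)$ holds if $f^0(x;d)=f'(x)d$ for all $x,d$. A mapping with global constant $e>0$ is saturated if $f^0(x;d)=\|d\|e$ for all $x,d$.

*Note.* An inf–sup expression for $f^0$ is also used in [14]. We always work with the definition above. For a mapping with constant $e$, the inf–sup expression lies between $f^0(x;d)$ and $\|d\|e$, so our counterexamples apply to it too.

An order bounded sequence $u_i\ge0$ is *$o$-null* if $\varlimsup u_i=0$. This is so whenever $\sum\|u_i\|<\infty$, since $u_i\le\sum_{j\ge i}u_j\downarrow0$. A sequence $(e_i)$ of components of an element $e>0$ is *recurrent* if $\bigvee_{i\ge k}e_i=e$ for every $k$. A *partition* of $u\ge0$ is a family of disjoint components, possibly zero, with supremum $u$.

LEMMA 2.1. *If an order bounded sequence $u_i\ge0$ is not $o$-null, there are $e>0$ and a recurrent sequence of components $e_i$ of $e$ with $e_i\le u_i$.*

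*Proof.* Let $2e=\varlimsup u_i$, $P_i=P_{(u_i-e)^+}$ and $e_i=P_ie$. Then $e_i\le u_i$. For $P=\bigwedge_{i\ge k}(\mathrm{Id}-P_i)$ we have $Pu_i\le Pe$ when $i\ge k$. Hence $2Pe\le Pe$, and so $Pe=0$. □

DEFINITION 2.2. Let $0<p<\infty$ and $u\in K_Y^+$. Let $\gamma_p(u)$ be the infimum of those $c$ for which there are $y_I\in K_Y^+$, indexed by the dyadic intervals $I\subseteq[0,1)$ and all but finitely many zero, with
$$\|y_I\|\le c|I|^{1/p},\qquad u\le\bigvee_{t\in[0,1)}\ \sum_{I\ni t}y_I .$$
We say that $Y$ satisfies $(B_p)$, $(B_\infty)$ or $(T_p)$ if every order bounded sequence $u_i\ge0$ with, respectively,
$$\sum\|u_i\|^p<\infty,\qquad \|u_i\|\to0,\qquad\text{or}\qquad\sum\gamma_p(u_i)<\infty$$
is $o$-null. We put $p(Y)=\sup\{p<\infty: Y\text{ satisfies }(B_p)\}$.

Since $(B_1)$ always holds, $p(Y)\ge1$.

Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$ in $[0,1)^n$. Fix an inclusion preserving map $Q\mapsto I(Q)$ which takes each $\mathcal D_j$ bijectively onto the dyadic intervals of length $2^{-jn}$. Using cubes and their volumes in Definition 2.2 changes $\gamma_p$ by at most a factor depending on $n$ and $p$. Indeed, a family on cubes gives one on intervals. Conversely, we may attach to $Q$ the sum of the $y_J$ with $J\supseteq I(Q)$ and $|J|<2^n|Q|$.

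PROPOSITION 2.1. *If $0<p<q<\infty$, then $(B_q)\Rightarrow(T_p)\Rightarrow(B_p)$.*

*Proof.* Suppose $(T_p)$ fails. Lemma 2.1 gives a recurrent sequence $(e_i)$ and families $y_{i,I}$ as in Definition 2.2 for $e_i$, with summable constants $c_i$. Put $b_j=\frac12(j+1)^{-2}$, so that $\sum_{j\ge0}b_j<1$. For $|I|=2^{-j}$ let $e_{i,I}=P_{(y_{i,I}-b_je)^+}e$. Then $b_je_{i,I}\le y_{i,I}$, and
$$\sum_{i,I}\|e_{i,I}\|^q\le\sum_ic_i^q\sum_j2^{j(1-q/p)}b_j^{-q}<\infty .$$
A component $v$ of $e_i$ disjoint from all the $e_{i,I}$ satisfies $P_vy_{i,I}\le b_jv$. Hence $v\le(\sum b_j)v$ and $v=0$. So $e_i\le\bigvee_Ie_{i,I}$. The nonzero $e_{i,I}$, listed as a sequence, therefore have upper limit $e$, and $(B_q)$ fails.

Now assume $(T_p)$, and let $u_k>0$ be order bounded with $\sum\|u_k\|^p<\infty$. Split the indices into consecutive finite blocks $B_i$ so that the numbers $c_i=(2\sum_{k\in B_i}\|u_k\|^p)^{1/p}$ are summable. For $k\in B_i$, round $\|u_k\|^p/c_i^p$ up to a power of $1/2$. These powers have sum at most $1$, so they are the lengths of disjoint dyadic intervals. Attaching $u_k$ to its interval shows that $\gamma_p(\bigvee_{k\in B_i}u_k)\le c_i$. Thus $(u_k)$ is $o$-null. □

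PROPOSITION 2.2. *An r.i. space $Y$ with fundamental function $\Phi(t)=\|1_{[0,t)}\|$ satisfies $(T_p)$ if and only if $S=\sum_{j\ge0}2^{-j/p}/\Phi(2^{-j})$ is finite.*

*Proof.* The functions $\Phi(t)$ and $t/\Phi(t)$ are nondecreasing, and $\int_A|y|\le\|y\|\,|A|/\Phi(|A|)$ (see [2, Chapter 2, §5]). Hence
$$\int_A|y|\le\|y\|\,(|A|+2^{-j})/\Phi(2^{-j}).$$
Partitioning $[0,1]$ according to which function is largest, we see that the maximum of $2^j$ nonnegative functions of norm at most $1$ has integral at most $2/\Phi(2^{-j})$. It follows that $\int u\le2S\gamma_p(u)$ when $S<\infty$. Then $\sum\gamma_p(u_i)<\infty$ forces $u_i\to0$ a.e., which gives $(T_p)$.

If the partial sums $S_J$ tend to infinity, take $y_I=S_J^{-1}|I|^{1/p}1_I/\Phi(|I|)$ for $|I|\ge2^{-J}$. This shows that $\gamma_p(1)=0$, so $(T_p)$ fails. □

**3. Construction of saturated mappings.** Let $V$ be a vector space of Fréchet differentiable real functions on $X$ whose derivatives are bounded and Lipschitz. Put $V_1=\{\phi\in V:\sup\|\phi'\|<1\}$. Let $E$ be a Banach space of mappings $X\to Y$ in which convergence implies pointwise convergence. We assume that $Pg\in E$ and $\|Pg\|_E\le\|g\|_E$ for all $g\in E$ and all band projections $P$.

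DEFINITION 3.1. Let $\phi\in V_1$ and $a\in X^*$. A *$\delta$-correction of $\phi$ towards $a$* is a function $\psi\in V$ such that $\phi+\psi\in V_1$, $|\psi|\le\delta$, and every point of $X$ is within distance $\delta$ of a point $z$ with $\|(\phi+\psi)'(z)-a\|\le\delta$.

THEOREM 3.1. *Let $(e_i)$ be a recurrent sequence of components of $e>0$. Suppose that, whenever $\phi\in V_1$ and $\|a\|<1$, there are numbers $\delta_i\to0$ and, for all large $i$, finite partitions $e_i=\sum_le_{il}$ and $\delta_i$-corrections $\psi_{il}$ of $\phi$ towards $a$ such that*
$$G_i=\sum_l\psi_{il}\,e_{il}\in E,\qquad\sum_i\|G_i\|_E<\infty .$$
*Then for each nonempty countable subset $\mathcal A$ of the open unit ball of $X^*$ there is $f\in E$ with*
$$|f(x)-f(z)|\le\|x-z\|e,\qquad f^0(x;d)\ge a(d)e\qquad(x,z,d\in X,\ a\in\mathcal A).$$
*In particular, if $X$ is separable, $E$ contains a saturated mapping.*

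*Proof.* Let $a_0,a_1,\dots$ list each element of $\mathcal A$ infinitely often. Fix numbers $\varepsilon_\nu>0$ with sum at most $1$, indexed by the finite sequences $\nu$ of pairs of integers. We build a tree of such sequences. Each node $\nu$ will carry a component $u_\nu$ of $e$ and a function $\phi_\nu\in V_1$. The root carries $e$ and $0$.

Suppose a node $\nu$ of length $k$ has been constructed. Choose $0<\lambda_\nu\le\varepsilon_\nu$ with $\lambda_\nu\operatorname{Lip}(\phi_\nu')\le\varepsilon_\nu$. If $\nu$ has a parent, we also require $\lambda_\nu$ to be at most half the parent's number. Apply the hypothesis to $\phi_\nu$ and $a_k$, and take $i_\nu$ so large that
$$\sum_{i\ge i_\nu}\|G_i\|_E\le\varepsilon_\nu,\qquad\delta_i\le\lambda_\nu^2\quad(i\ge i_\nu).$$
By recurrence, $u_\nu$ has a partition $(v_i)_{i\ge i_\nu}$ with $v_i\le e_i$. The children of $\nu$ are the sequences $\mu=(\nu,(i,l))$ with $i\ge i_\nu$. We set
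$$u_\mu=v_i\wedge e_{il},\qquad\phi_\mu=\phi_\nu+\psi_{il},\qquad\delta_\mu=\delta_i,\qquad g_\nu=\sum_{i\ge i_\nu}P_{v_i}G_i .$$

Since $\|g_\nu\|_E\le\varepsilon_\nu$, the mappings $f_k=\sum_{|\nu|<k}g_\nu$ converge in $E$ to some $f$. All their values lie in the band generated by $e$. The $u_\nu$ with $|\nu|=k$ partition $e$, and induction on $k$ gives $P_{u_\nu}f_k=\phi_\nu u_\nu$ for these $\nu$. Hence $|f_k(x)-f_k(z)|\le\|x-z\|e$, and the same holds for $f$.

The function carried by any descendant of $\mu$ differs from $\phi_\mu$ by at most $\sum_{r\ge0}4^{-r}\lambda_\mu^2\le2\lambda_\mu^2$. Therefore
$$|P_{u_\mu}f(z)-\phi_\mu(z)u_\mu|\le2\lambda_\mu^2u_\mu\qquad(z\in X).\tag{1}$$

Fix $x$ and $d$. For each node $\mu$ of length $k+1$, choose $z_\mu$ with $\|z_\mu-x\|\le\delta_\mu$ and $\|\phi'_\mu(z_\mu)-a_k\|\le\delta_\mu$. Let $q_\mu=(f(z_\mu+\lambda_\mu d)-f(z_\mu))/\lambda_\mu$. By (1),
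$$P_{u_\mu}q_\mu\ge(a_k(d)-\theta_\mu)u_\mu,\qquad\theta_\mu=\delta_\mu\|d\|+\varepsilon_\mu(\|d\|^2+4).\tag{2}$$

List all nodes other than the root in one sequence. Given $\delta>0$, only finitely many nodes $\nu$ have a child with $\delta_\mu\ge\delta$, because $\delta_\mu\le\varepsilon_\nu$. Each has only finitely many such children. So along our sequence $(z_\mu,\lambda_\mu)\to(x,0)$ and $\theta_\mu\to0$.

Let $a\in\mathcal A$ and $\theta>0$. Every tail of the sequence contains all nodes of some length $k+1$ for which $a_k=a$ and all $\theta_\mu<\theta$. The corresponding $u_\mu$ partition $e$. By (2), the supremum of the $q_\mu$ over the tail is at least $(a(d)-\theta)e$. Thus $f^0(x;d)\ge a(d)e$.

If $X$ is separable, we choose $\mathcal A$ with $\sup_{a\in\mathcal A}a(d)=\|d\|$ for all $d$. □

Our corrections will come from the usual logarithmic cutoff. For $\eta>0$, let $\mathcal K_\eta$ be the convex set of operators on $R^n$ within distance $\eta$ of $\{t\,\mathrm{Id}:0\le t\le1\}$.

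LEMMA 3.1. *For each $\eta>0$ there are $\Lambda>0$ and smooth $\Lambda Z^n$-periodic fields $W_Q\colon R^n\to R^n$, $Q\in\bigcup_j\mathcal D_j$, such that:*

(i) *$W_Q'\in\mathcal K_\eta$ everywhere, and $W_Q'=\mathrm{Id}$ on $Q$;*

(ii) *$\|D^\beta W_Q\|\le C_\beta2^{j(|\beta|-1)}$ for $Q\in\mathcal D_j$;*

(iii) *each point lies in the supports of at most $C$ of the $W_Q$, $Q\in\mathcal D_j$.*

*The constants do not depend on $j$.*

*Proof.* Take a smooth $\chi\colon R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $W(x)=\chi(N^{-1}\log|x|_2)\,x$, where $|\cdot|_2$ is the Euclidean norm. Then $W'=\chi\,\mathrm{Id}+O(1/N)$ uniformly. For large $N$ we have $W'\in\mathcal K_\eta$, and $W(x)=x$ near $[0,1]^n$.

Choose $\Lambda$ with $\operatorname{supp}W\subset(-\Lambda/2,\Lambda/2)^n$. For $Q=c+2^{-j}[0,1)^n$ put
$$W_Q(x)=\sum_{k\in Z^n}2^{-j}W\big(2^j(x-c-\Lambda k)\big).$$
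The terms have disjoint supports, which gives (i) and (ii). The corners $c$ lie on a grid of mesh $2^{-j}$ in the unit cube, which gives (iii). □

**4. Finite dimensional domains.** Let $m\ge1$ be an integer and $0<\alpha\le1$. A mapping is of class $C^{m,\alpha}$ if it is $C^m$ and its $m$th derivatives are $\alpha$-Hölder on bounded sets. Throughout this section
$$s=m+\alpha-1,\qquad p=n/s .$$
We begin with the sufficient conditions for $(*)$.

LEMMA 4.1. *If $G\colon R^n\to Y$ is smooth and $U$ is a coordinate cube of side $r$, there is $y\in K_Y^+$ with $|G|\le y$ on $U$ and*
$$\|y\|\le\sum_{\beta\in\{0,1\}^n}r^{|\beta|}\sup_U\|D^\beta G\| .$$

*Proof.* In one variable, $|G(z)|\le r^{-1}\int_U|G|+\int_U|G'|$. Applying this in each variable, we may take $y=\sum_\beta r^{|\beta|-n}\int_U|D^\beta G|$. □

LEMMA 4.2. *Let $N\colon K_Y^+\to[0,\infty)$ be monotone, and suppose that every order bounded sequence $u_i\ge 0$ with $\sum N(u_i)<\infty$ is $o$-null. Let $f\in L^{\rm oc}_{\rm ip}(R^n,Y)$ be $C^1$. Fix $x$ and $d\ne0$, and put*
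$$g(z)=f'(z)d,\qquad U_i=x+2^{-i}[-\tfrac12,\tfrac12)^n .$$
*Suppose there are $C,\sigma>0$ with the following property. For all $i\ge0$ and $\varepsilon>0$ there are $u\in K_Y^+$ and a continuous $G$ such that $N(u)\le C2^{-i\sigma}$ and*
$$\|G-g\|\le\varepsilon,\qquad|G-g(x)|\le u\qquad\text{on }U_i .$$
*Then $f^0(x;d)=g(x)$.*

*Proof.* Let $z_k\to x$ and $0<\lambda_k\to0$. The difference quotients are $q_k=\int_0^1g(z_k+t\lambda_kd)\,dt$. By the $o$-Lipschitz property, $|q_k-g(x)|\le y$ for some $y$ and all $k$.

For large $k$, let $i(k)$ be the largest $i$ with $[z_k,z_k+\lambda_kd]\subset U_i$. Then $i(k)\to\infty$. For each $i$ apply the hypothesis with $\varepsilon\le2^{-k}$ for the finitely many $k$ with $i(k)=i$, and call the resulting element $u_i$. Integration gives
$$|q_k-g(x)|\le (u_{i(k)}\wedge y)+r_k,\qquad r_k\ge0,\quad\|r_k\|\le2^{-k}.$$
Both terms on the right are $o$-null, so $q_k$ order converges to $g(x)$. □

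Recall that the Lorentz space $L_{p,1}$ consists of the functions $y$ with $\int_0^\infty|\{|y|>\tau\}|^{1/p}d\tau<\infty$.

THEOREM 4.1. *A mapping $f\in L^{\rm oc}_{\rm ip}(R^n,Y)$ satisfies $(*)$ in each of the following cases:*

(1) *$f$ is $C^{n,1}$;*

(2) *$f$ is $C^{m,\alpha}$ and $Y$ satisfies $(T_p)$;*

(3) *$f$ is $C^{m,1}$ with $m<n$, and $Y$ is an r.i. space contained in $L_{n/m,1}$.*

*Proof.* We verify the hypothesis of Lemma 4.2, taking $m=n$ in case (1). Choose $\rho\in C_c^\infty(R^n)$ with integral $1$ and vanishing moments of orders $1,\dots,m-1$. Let $\rho_j=2^{jn}\rho(2^j\cdot)$ and $g_j=g*\rho_j$. Given $i$ and $\varepsilon$, we take $G=g_J$ with $J>i$ large, and write $r=2^{-i}$. No constant below depends on $i$ or $J$.

(1) The derivatives of $G$ of order at most $n$ are bounded by $C$ on $U_0$, and $\|G-g(x)\|\le Cr$ on $U_i$. By Lemma 4.1, $|G-g(x)|\le u$ on $U_i$ with $\|u\|\le Cr$. We take $N(u)=\|u\|$.

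(2) Let $\Delta_j=g_{j+1}-g_j$ and $\sigma=\min(s,1)$. The kernel $\rho_{j+1}-\rho_j$ and its derivatives annihilate polynomials of degree less than $m$. Subtracting from $g$ a Taylor polynomial, or the constant $g(x)$, we obtain respectively
$$\|D^\beta\Delta_j\|\le C_\beta2^{j(|\beta|-s)},\qquad\|D^\beta(g_i-g(x))\|\le C_\beta2^{i(|\beta|-\sigma)}\qquad\text{on }U_i .$$
Now
$$G-g(x)=(g_i-g(x))+\sum_{i\le j<J}\Delta_j .$$
Apply Lemma 4.1 to the first term on $U_i$, and to $\Delta_j$ on each dyadic subcube of $U_i$ of side $2^{-j}$. The first order bound has norm at most $Cr^\sigma$. When $U_i$ is rescaled to $[0,1)^n$, a subcube of side $2^{-j}$ becomes some $Q\in\mathcal D_{j-i}$, and its order bound has norm at most $C2^{-js}=Cr^s|Q|^{1/p}$. So $|G-g(x)|\le u$ on $U_i$ with $\gamma_p(u)\le Cr^\sigma$. We take $N=\gamma_p$.

(3) Here $p=n/m$, and the conjugate exponent is $p'=n/(n-m)$. The inclusion $Y\subset L_{p,1}$ is bounded, being positive. We take $N(u)=\int_0^1u$.

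Let $T$ be the Taylor polynomial of $G$ at $x$ of degree $m-1$. On $U_i$, $|T-g(x)|$ is dominated by one element of norm at most $Cr$. Multiply $G-T$ by a smooth cutoff at scale $r$, equal to $1$ on $U_i$ and supported in the doubled cube $U$, and call the product $H$. By the formulas of Taylor and Leibniz, $\kappa(v)=\sum_{|\beta|=m}|D^\beta H(v)|$ has norm at most $C$. Taylor's formula along rays, averaged over directions, gives
$$|H(z)|\le C\int_U|z-v|^{m-n}\kappa(v)\,dv .$$
By Lemma 4.1, $\sup_{U_i}|H|$ exists in $Y$. Its integral is the supremum of the integrals of finite maxima $\max_l|H(z_l)|$. It suffices to bound these by $Cr^m$.

Let $\xi(t)$ be a measurable choice of a point $z_l$ attaining the maximum at $t\in[0,1]$. Let $\nu$ be the distribution of $\xi$, and put $\nu^*(v)=\sup_{R>0}R^{-n}\nu(B(v,R))$. Then
$$|\{t:|\xi(t)-v|^{m-n}>\tau\}|\le\nu^*(v)\,\tau^{-p'} .$$
Fubini's theorem and Hölder's inequality for $L_{p,1}$ and $L_{p',\infty}$ yield
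$$\int_0^1\max_l|H(z_l)|\le C\int_U\nu^*(v)^{1/p'}dv .$$
By the Hardy–Littlewood inequality $|\{\nu^*>\tau\}|\le C/\tau$, the last integral is at most
$$\int_0^\infty\min(|U|,C\tau^{-p'})\,d\tau\le C|U|^{1/p}\le Cr^m.\qquad\square$$

We turn to the examples. A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Let $C_b^{m,\omega}$ be the Banach space of $C^m$ mappings $R^n\to Y$ with finite norm
$$\|F\|_{m,\omega}=\max_{|\beta|\le m}\sup\|D^\beta F\|+\max_{|\beta|=m}\sup_{x\ne z}\frac{\|D^\beta F(x)-D^\beta F(z)\|}{\omega(\|x-z\|)} .$$
For mappings into $Y^n$ we take the largest norm of a coordinate.

DEFINITION 4.1. A *resolution* of $u\ge0$ is a family $y_Q=\sum_lt_{Ql}u_l$, indexed by dyadic cubes, of the following kind. The $u_l$ form a finite partition of $u$. The numbers $t_{Ql}\ge0$ are all but finitely many zero, and $\sum_Qt_{Ql}=1$. For each $l$, the cubes with $t_{Ql}>0$ have a common point $\xi_l$.

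LEMMA 4.3. *Let $(e_i)$ be recurrent, and let $(y_{i,Q})_Q$ be a resolution of $e_i$. Suppose that for every $\eta>0$ the mappings $F_i=\sum_QW_Q\,y_{i,Q}\colon R^n\to Y^n$ satisfy $\sum_i\|F_i\|_{m,\omega}<\infty$. Then $C_b^{m,\omega}$ contains a saturated mapping.*

*Proof.* We use Theorem 3.1 with $E=C_b^{m,\omega}$, and with $V$ the space of smooth functions bounded together with all their derivatives. Given $\phi$ and $a$, let $L=\max(\sup\|\phi'\|,\|a\|)$ and choose $\eta$ with $L+2\eta<1$. Choose $h_i\in(0,1]$ tending to zero so slowly that $\sum h_i^{-m}\|F_i\|_{m,\omega}<\infty$. With the partition and coefficients of the $i$th resolution, put
$$w_{il}(x)=h_i\sum_Qt_{Ql}W_Q(x/h_i),\qquad\psi_{il}(x)=\langle a-\phi'(x),w_{il}(x)\rangle .$$
Uniformly in $l$ and $x$, we have $\psi_{il}=O(h_i)$ and
$$(\phi+\psi_{il})'=\phi'+(a-\phi')\circ w_{il}'+O(h_i).\tag{3}$$
By convexity $w_{il}'\in\mathcal K_\eta$, so (3) has norm at most $L+2\eta+O(h_i)$. On the grid $h_i(\xi_l+\Lambda Z^n)$ we have $w_{il}'=\mathrm{Id}$, so there (3) equals $a+O(h_i)$. Thus for large $i$ the $\psi_{il}$ are $O(h_i)$-corrections.

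The dilation $F\mapsto hF(\cdot/h)$ has norm at most $h^{-m}$ on $C_b^{m,\omega}$ when $h\le1$, since $\omega(t/h)\le\omega(t)/h$. Multiplication by a fixed element of $V$ is bounded, since $\omega(t)\ge\omega(1)\min(t,1)$. Hence $\|G_i\|_E\le Ch_i^{-m}\|F_i\|_{m,\omega}$, which is summable. □

The next theorem shows that each part of Theorem 4.1 is sharp, the second when $\alpha<1$.

THEOREM 4.2. *The space $C_b^{m,\omega}$ contains a saturated mapping $R^n\to Y$ in each of the following cases:*

(1) *$Y=L_1[0,1]$, $m=n$, and $\omega(t)/t\to\infty$ as $t\downarrow0$;*

(2) *$\omega(t)=t^\alpha$ with $\alpha<1$, and $Y$ fails $(T_p)$;*

(3) *$\omega(t)=t$, $m<n$, and $Y$ is an r.i. space not contained in $L_{n/m,1}$.*

*Proof.* If $t_0,\dots,t_J\ge0$ have sum $1$, then $y_Q=t_j1_{I(Q)}$ ($Q\in\mathcal D_j$, $j\le J$) is a resolution of the function $1$. In cases (1) and (3) we use such resolutions, with $e_i=e=1$.

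(1) Let $F=\sum_{Q\in\mathcal D_j}W_Q1_{I(Q)}$. Lemma 3.1 gives $\|D^\beta F\|\le C2^{j(|\beta|-1-n)}$ for $|\beta|\le n+1$. The derivatives of order at most $n$ are therefore $O(2^{-j})$. Those of order $n$ have increments over distance $t$ at most
$$C\min(t,2^{-j})\le C\,\frac{2^{-j}}{\omega(2^{-j})}\,\omega(t).$$
So $\|F\|_{n,\omega}\le C2^{-j}/\omega(2^{-j})$. A sufficiently sparse sequence of values of $j$ satisfies Lemma 4.3.

(2) Lemma 2.1 gives a recurrent sequence $(e_i)$ and finite families $y_{i,Q}\ge0$ with
$$e_i\le\bigvee_\xi\sum_{Q\ni\xi}y_{i,Q},\qquad\|y_{i,Q}\|\le c_i2^{-js}\quad(Q\in\mathcal D_j),\qquad\sum c_i<\infty .$$
We first turn these into resolutions; the case $e_i=0$ is trivial. Replace $y_{i,Q}$ by $y_{i,Q}\wedge e_i$, which preserves the inequalities. Represent the ideal generated by $e_i$ as $C(K)$, with $K$ compact and extremally disconnected and $e_i=1$.

At each point of $K$, some sum $\sum_{Q\ni\xi}y_{i,Q}$ is at least $1$. Normalizing its terms gives numbers $t_Q\ge0$ with sum $1$, supported on cubes containing $\xi$, such that $t_Q\le2y_{i,Q}$ on a clopen neighborhood of the point. By compactness we obtain a finite clopen partition of $K$, and hence a resolution $\tilde y_{i,Q}\le2y_{i,Q}$ of $e_i$.

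For $S_j=\sum_{Q\in\mathcal D_j}W_Q\tilde y_{i,Q}$, Lemma 3.1 gives
$$\|D^\beta S_j\|\le Cc_i2^{j(|\beta|-m-\alpha)}\qquad(|\beta|\le m+1).$$
For $|\beta|\le m$ these bounds have sum $O(c_i)$. The increments of the $m$th derivatives of $F_i=\sum_jS_j$ over distance $t$ are at most
$$Cc_i\sum_{j\ge0}\min\big(2^{-j\alpha},\,t2^{j(1-\alpha)}\big)\le Cc_it^\alpha .$$
Thus $\|F_i\|_{m,\omega}\le Cc_i$, and Lemma 4.3 applies.

(3) Take a nonincreasing $y\ge0$ in $Y\setminus L_{n/m,1}$. For $j\ge0$, let $c_j$ be the length of the bounded set of $\tau>0$ with
$$2^{-jn}\le|\{y>\tau\}|<2^{-(j-1)n}.$$
Then $\sum_jc_j1_{[0,2^{-jn})}\le y$ a.e., while $\Sigma_J=\sum_{j\le J}c_j2^{-jm}\to\infty$. Use the weights $t_j=c_j2^{-jm}/\Sigma_J$, and let $F=\sum_QW_Qy_Q$.

Let $|\beta|\le m+1$ and fix $x$. By Lemma 3.1, each coordinate of $D^\beta F(x)$ is dominated in modulus by a sum of at most $C$ functions of the form
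$$C\,\Sigma_J^{-1}\sum_{j\le J}c_j1_{B_j},\qquad|B_j|\le2^{-jn}.$$
The integral of $\sum c_j1_{B_j}$ over any set of measure $t$ is at most $\sum c_j\min(t,2^{-jn})\le\int_0^ty$. An r.i. norm is monotone for this majorization [2, Chapter 2, §4]. Hence $\|F\|_{m,\omega}\le C\|y\|/\Sigma_J$. A sparse sequence of values of $J$ satisfies Lemma 4.3. □

COROLLARY 4.1. *Consider locally $o$-Lipschitz $C^{m,\alpha}$ mappings $R^n\to Y$.*

(1) *If $\alpha<1$, they all satisfy $(*)$ if and only if $Y$ satisfies $(T_{n/s})$. Otherwise one of them is saturated.*

(2) *For $0<\alpha\le1$, they all satisfy $(*)$ if $m+\alpha>1+n/p(Y)$, and one of them is saturated if $m+\alpha<1+n/p(Y)$.*

*Proof.* Part (1) restates the second parts of Theorems 4.1 and 4.2. By Proposition 2.1, $(T_p)$ holds for $p<p(Y)$ and fails for $p>p(Y)$, so the same two theorems give (2). When $\alpha=1$, we take the example in $C^{m+1,\alpha'}$ with $\alpha'$ small. □

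COROLLARY 4.2. *For $1<q<\infty$, all locally $o$-Lipschitz $C^{m,\alpha}$ mappings $R^n\to L_q[0,1]$ satisfy $(*)$ if and only if $m+\alpha>1+n/q$. For $q=1$ the condition is $m+\alpha\ge1+n$. When the condition fails, one of these mappings is saturated.*

*Proof.* For $\alpha<1$ use Corollary 4.1 and Proposition 2.2, with $\Phi(t)=t^{1/q}$. For $\alpha=1$ and $m<n$, use the third parts of Theorems 4.1 and 4.2, noting that $L_q\subset L_{n/m,1}$ exactly when $q>n/m$. For $\alpha=1$ and $m\ge n$, use Theorem 4.1(1). □

REMARK. One Hölder case is not decided in general: $\alpha=1$ and $m=n/p(Y)<n$, for lattices that are not r.i. spaces.

**5. Infinite dimensional domains.** We complexify $X$ and $Y$ with the norm
$$\|x+\mathrm ix'\|=\sup_\theta\|x\cos\theta+x'\sin\theta\|,$$
so that real operators and functionals keep their norms. A mapping $f\colon X\to Y$ is *entire* if it has a holomorphic extension $X_{\mathbb C}\to Y_{\mathbb C}$. The extension is unique and is also denoted by $f$.

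Fix any nondecreasing $M\colon[0,\infty)\to[1,\infty)$ with
$$R^{-1}\log M(R)\to\infty\quad\text{as }R\to\infty .$$
Let $E_M$ be the Banach space of entire mappings with finite norm $\sup_{z\in X_{\mathbb C}}\|f(z)\|/M(\|z\|)$. In this section $V$ is the algebra of trigonometric polynomials on $X$, that is, the real span of the functions $\cos b(\cdot)$ and $\sin b(\cdot)$, $b\in X^*$.

We need corrections that vanish on a prescribed hyperplane, with bounds that do not depend on the hyperplane.

LEMMA 5.1. *Let $\phi\in V_1$, $\|a\|<1$ and $\delta>0$. There is a constant $C(\delta)$, depending also on $\phi$, $a$ and $M$, with the following property. For every $b\in X^*$ of norm one there is a $\delta$-correction $\psi_b$ of $\phi$ towards $a$ such that*
$$|\psi_b(z)|\le C(\delta)\,\frac{|b(z)|}{\|z\|}\,M(\|z\|)\qquad(0\ne z\in X_{\mathbb C}).$$

*Proof.* Let $L=\max(\sup\|\phi'\|,\|a\|)$, and choose $\eta>0$ with $L+4\eta<1$ and $2\eta<\delta$. Take a nonzero finite dimensional subspace $F\subset X^*$ containing $a$ and the frequencies of $\phi$. Let $\pi$ be the quotient map onto $X/\bigcap_{b\in F}\ker b$. We identify this quotient with a normed $R^n$. Its dual is isometrically $F$.

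Approximate the field $W_{[0,1)^n}$ of Lemma 3.1 in $C^1$ by a trigonometric polynomial field $\widetilde W$ of the same period. We arrange that $\widetilde W'\in\mathcal K_{2\eta}$ everywhere and $\|\widetilde W'-\mathrm{Id}\|\le\eta$ on $\Lambda Z^n$. For small $h>0$ define elements of $V$ by
$$\theta(x)=h\big\langle a-\phi'(x),\widetilde W(\pi x/h)\big\rangle,\qquad\sigma_b(x)=\sin^2\big(b(x)/\sqrt h\big),\qquad\psi_b=\sigma_b\theta .$$
All the following estimates are uniform in $b$ and in $x\in X$.

As in (3), $\theta=O(h)$ and $\|(\phi+\theta)'\|\le L+4\eta+O(h)$. On $S=\pi^{-1}(h\Lambda Z^n)$ we have $\|(\phi+\theta)'-a\|\le2\eta+O(h)$. Since $\|\sigma_b'\|\le h^{-1/2}$,
$$(\phi+\psi_b)'=(1-\sigma_b)\phi'+\sigma_b(\phi+\theta)'+O(\sqrt h).$$
This has norm at most $L+4\eta+O(\sqrt h)$.

Since $\|b\|=1$, each point of $X$ is within $O(\sqrt h)$ of a point where $\sigma_b=1$. Since $\pi$ is a quotient map, that point is within $O(h)$ of some $z\in S$. Then $\sigma_b(z)=1-O(\sqrt h)$, so
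$$\|(\phi+\psi_b)'(z)-a\|\le2\eta+O(\sqrt h).$$
Thus one small value of $h$ makes every $\psi_b$ a $\delta$-correction.

With this $h$ fixed, the inequality $|\sin^2\zeta|\le|\zeta|\exp(2|\zeta|)$ gives $|\psi_b(z)|\le C|b(z)|\exp(\tau\|z\|)$, where $C$ and $\tau$ do not depend on $b$. Finally, $R\exp(\tau R)/M(R)$ is bounded. □

THEOREM 5.1. *Let $X$ be infinite dimensional.*

(1) *If $Y$ satisfies $(B_\infty)$, then every continuously Gateaux differentiable $f\in L^{\rm oc}_{\rm ip}(X,Y)$ satisfies $(*)$.*

(2) *If $Y$ fails $(B_\infty)$, there is a globally $o$-Lipschitz $f\in E_M$ such that $\partial f(x)$ is infinite dimensional for every $x$. If $X$ is separable, $f$ can be taken saturated.*

*Proof.* (1) As in [14], continuity means that $z\mapsto f'(z)d$ is continuous for each $d$. The quotients $\int_0^1f'(z_k+t\lambda_kd)d\,dt$ are order bounded and converge in norm to $f'(x)d$. By $(B_\infty)$ they converge in order.

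(2) Lemma 2.1 gives a recurrent sequence of components of some $e>0$ whose norms tend to zero. Discard finitely many terms, and split the rest into consecutive finite blocks so that the terms of the $i$th block have norm at most $4^{-i}$. Let $e_i$ be the supremum of that block. Then $(e_i)$ is recurrent. Making the terms of each block disjoint gives finite partitions
$$e_i=\sum_le_{il},\qquad\|e_{il}\|\le4^{-i}.$$

We use the Dvoretzky–Rogers lemma [8, Lemma 1.3]: a $2N$-dimensional normed space contains $N$ vectors $x_l$, with norms in $[\frac12,1]$, such that $\|\sum t_lx_l\|\le(\sum t_l^2)^{1/2}$ for all scalars $t_l$. Applying it in $X^*$ and normalizing, we get functionals $b_{il}$ of norm one with $\sum_lb_{il}(x)^2\le4\|x\|^2$ on $X$. So $\sum_l|b_{il}(z)|^2\le8$ for unit vectors $z\in X_{\mathbb C}$. From $t\le2^{-i}+2^it^2$ we obtain, for these $z$,
$$\Big\|\sum_l|b_{il}(z)|\,e_{il}\Big\|\le2^{-i}\|e\|+2^i\cdot8\cdot4^{-i}=2^{-i}(\|e\|+8).\tag{4}$$

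Given $\phi\in V_1$ and $\|a\|<1$, choose $\delta_i\to0$ so slowly that $C(\delta_i)\le2^{i/2}$ for large $i$. Let $\psi_{il}$ be the $\delta_i$-correction that Lemma 5.1 associates with $b_{il}$. By (4), for large $i$,
$$\Big\|\sum_l\psi_{il}e_{il}\Big\|_{E_M}\le2^{-i/2}(\|e\|+8).$$
So Theorem 3.1 applies with $E=E_M$. It gives a mapping $f$ for which every $\partial f(x)$ contains the operators $d\mapsto a(d)e$, $a\in\mathcal A$. We take $\mathcal A$ infinite and linearly independent or, if $X$ is separable, norming. □

The growth allowed in Theorem 5.1 cannot be lowered to exponential type.

THEOREM 5.2. *For arbitrary $X$ and $Y$, let $f$ be entire, with $\|f(z)\|\le C\exp(\tau\|z\|)$ on $X_{\mathbb C}$ and $|f(x)-f(z)|\le\|x-z\|y$ on $X$. Then $f$ satisfies $(*)$.*

*Proof.* Fix $d$ and let $g(z)=f'(z)d$. Then $|g|\le\|d\|y$ on $X$, and Cauchy's estimate gives $\|g(z)\|\le C'\exp(\tau\|z\|)$.

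Bernstein's inequality [3, Chapter 11] says that a scalar entire function $h$ of exponential type at most $\tau_0$, bounded on $R$, satisfies $\sup_R|h'|\le\tau_0\sup_R|h|$. Apply it to $h(\zeta)=y^*(g(x+\zeta v))$, where $x,v\in X$ and $y^*$ is a positive functional. Since such functionals determine the order,
$$|g(x+v)-g(x)|\le\tau\|v\|\,\|d\|\,y .$$
After integration, the difference quotients order converge to $g(x)$. □

REMARK. Lattices with a strong unit satisfy $(B_\infty)$, because their norm is equivalent to the order unit norm. So the argument for Theorem 5.1(1), which works for any $X$, covers [14, Theorem 3.3]. The spaces $\ell_q$ also satisfy $(B_\infty)$. An r.i. space with $\Phi(0+)=0$ fails it, as the indicators of the dyadic intervals show.

Consider the Orlicz space $\exp L$, where $\Phi(2^{-j})$ is of order $1/(j+1)$. For this range every class $C^{1,\alpha}$ forces $(*)$ on every $R^n$. Yet there is a saturated entire mapping into it from every separable infinite dimensional Banach space.

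**6. Discussion of related work.** The closest result we know is Theorem 3.3 of [14]. Reiland [15] later developed generalized gradients for interval-Lipschitz mappings into order complete vector lattices. Our examples do not conflict with that theorem, since their ranges have no strong unit. They do limit the use of the necessary condition in [14, Theorem 5.1]. A saturated mapping has $0\in\partial f(x)$ everywhere, so it meets that condition at every feasible point of every problem.

Real Lipschitz functions with everywhere maximal Clarke gradient go back to Lebourg [13]. Borwein and Wang [4] showed that they are generic, and Daniilidis and Flores [7], from whom we borrow the word "saturated", studied their linear structure. Changing a derivative on finer and finer nets by uniformly small perturbations is an idea from this scalar theory. A saturated real function cannot be $C^1$ on any open set. Here the perturbations are spread over components of small norm, and this allows the limit to be smooth or entire.

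For $Y=L_q$, an $o$-Lipschitz mapping can be viewed as a random field with Lipschitz paths. The sufficiency of $m+\alpha>1+n/q$ is then essentially the Kolmogorov–Chentsov theorem in its higher order form, and we claim no novelty for it. See Ibragimov [11], Kent [12], and Andreev and Lang [1] for results of this kind. Hahn and Klass [10] found the best possible increment conditions for sample continuity of square integrable processes on an interval. Grobler [9] proved a Kolmogorov–Chentsov theorem in vector lattices carrying a strictly positive conditional expectation.

The functional $\gamma_p$ and the proof of Theorem 4.1(2) follow the chaining method; compare Talagrand [18]. Lemma 4.1 is the lattice form of the classical embedding of $W^{n,1}$ into the continuous functions. The space $L_{n/m,1}$ is familiar from the scalar theory of borderline Sobolev embeddings; see Stein [17] and Cianchi and Pick [5] for first derivatives.

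The present results go beyond these in three respects. The criterion $(T_p)$ is necessary and sufficient, for nonintegral exponents, in every order complete Banach lattice, with no measure or expectation available. The counterexamples respect a global order Lipschitz bound and, on separable domains, attain it at every point and in every direction. Finally, Theorems 5.1 and 5.2 identify the lattices, and the rates of growth, for which the failure persists among globally $o$-Lipschitz entire mappings on infinite dimensional spaces.

## REFERENCES

[1] R. Andreev and A. Lang, *Kolmogorov–Chentsov theorem and differentiability of random fields on manifolds*, arXiv:1307.4886.

[2] C. Bennett and R. Sharpley, *Interpolation of Operators*, Academic Press, 1988.

[3] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[4] J. Borwein and X. Wang, *Lipschitz functions with maximal Clarke subdifferentials are generic*, Proc. Amer. Math. Soc., **128** (2000), 3221–3229.

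[5] A. Cianchi and L. Pick, *Sobolev embeddings into BMO, VMO, and $L_\infty$*, Ark. Mat., **36** (1998), 317–340.

[6] F. Clarke, *Generalized gradients and applications*, Trans. Amer. Math. Soc., **205** (1975), 247–262.

[7] A. Daniilidis and G. Flores, *Linear structure of functions with maximal Clarke subdifferential*, arXiv:1809.00684.

[8] J. Diestel, H. Jarchow and A. Tonge, *Absolutely Summing Operators*, Cambridge Univ. Press, 1995.

[9] J. J. Grobler, *The Kolmogorov–Čentsov theorem and Brownian motion in vector lattices*, J. Math. Anal. Appl., **410** (2014), 891–901.

[10] M. G. Hahn and M. J. Klass, *Sample-continuity of square-integrable processes*, Ann. Probab., **5** (1977), 361–370.

[11] I. A. Ibragimov, *On smoothness conditions for trajectories of random functions*, Theory Probab. Appl., **28** (1984), 240–262.

[12] J. T. Kent, *Continuity properties for random fields*, Ann. Probab., **17** (1989), 1432–1440.

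[13] G. Lebourg, *Generic differentiability of Lipschitzian functions*, Trans. Amer. Math. Soc., **256** (1979), 125–144.

[14] N. S. Papageorgiou, *Nonsmooth analysis on partially ordered vector spaces: Part 2—Nonconvex case, Clarke's theory*, Pacific J. Math., **109** (1983), 463–495.

[15] T. W. Reiland, *Nonsmooth analysis and optimization on partially ordered vector spaces*, Internat. J. Math. Math. Sci., **15** (1992), 65–81.

[16] H. Schaefer, *Banach Lattices and Positive Operators*, Springer, 1974.

[17] E. M. Stein, *Editor's note: the differentiability of functions in $R^n$*, Ann. of Math., **113** (1981), 383–385.

[18] M. Talagrand, *Sample boundedness of stochastic processes under increment conditions*, Ann. Probab., **18** (1990), 1–49.
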